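# Rapid synchronization via weak synaptic coupling under a diameter condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Sepulchre gave conditions under which $N$ heterogeneous spiking neurons synchronize through weak excitatory synapses. Their conditions force the recovery time $\rho$ of the neurons below $T/(2N-2)$, where $T$ is the shortest free period. For smooth data, we show that $\rho<T/(D+1)$ suffices on every strongly connected graph of diameter $D$, and that the constant $D+1$ is optimal. With enough time scale separation, the spikes synchronize within two cycles from all initial states in the operating range, outside a set of arbitrarily small measure. For sufficiently weak coupling, we bound the contraction rate independently of $N$. If this rate is below one and the singular cycle has no ties, the solutions converge to a stable limit cycle. On bidirectional chains and rings, $\rho<T/2$ gives synchrony in $O(\log N)$ cycles in the singular limit. This persists away from the limit for most resting initial states, under a further compression condition.

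**Keywords:** spike synchronization, heterogeneous networks, fast threshold modulation, graph diameter, singular perturbations

## 1 Introduction

Large populations of dissimilar neurons can start to fire together within a few cycles. Somers and Kopell (1993) explained the speed of this transition by *fast threshold modulation*: a spike briefly moves the threshold of its targets, and those close to firing are carried along. Terman and Wang (1995) developed the mechanism for locally coupled networks.

The starting point of this paper is the main theorem of Lee and Sepulchre (2022), cited below as [LS]. It treats heterogeneous neurons on an arbitrary strongly connected graph and asserts almost semi-global convergence to a synchronous limit cycle. Two of its hypotheses deteriorate with the number $N$ of neurons. Let $\rho$ be the time a neuron needs after a spike before a single presynaptic spike can fire it again, and let $T^-$ be the shortest free period. The "sufficient compression" hypothesis forces $2(N-1)\rho<T^-$. The stability hypothesis must overcome a factor $r^{N+1}$, where $r\ge1$ measures how the input changes the speed of a spike.

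We work in the same model, with the regularity conditions of Section 3, and improve the theorem in three ways.

1. *The diameter $D$ replaces the size.* If $(D+1)\rho<T^-$, every trajectory of the singular limit synchronizes within two cycles. No contraction hypothesis is needed, and the constant is optimal for every $D$ (Section 5.1).
2. *On bidirectional chains and rings, the diameter disappears too.* The condition $2\rho<T^-$ synchronizes every singular trajectory in $O(\log N)$ cycles (Section 5.2).
3. *The exponential factor disappears.* For sufficiently weak coupling, the contraction rate is bounded in terms of the individual neurons and their total inputs (Section 5.3).

Theorem 4 transfers these results to the differential equations, outside a set of initial states of small measure. For item 2, the transfer assumes resting initial states and a small contraction bound. Convergence to a single limit cycle requires a contraction rate below one and the absence of exact ties on the singular cycle. The tie condition does not appear in [LS], but Proposition 2 shows that without it the synchronous cycle can be unstable. Synchronization of the spikes does not need it.

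The closest results outside [LS] concern pulse-coupled phase oscillators, where absorption goes back to Mirollo and Strogatz (1990). For identical clocks with a binary reset rule, Poveda and Teel (2019) and Javed, Poveda and Chen (2020) prove fixed-time synchronization on strongly connected digraphs with thresholds of order $1/N$. The latter paper removes this dependence for acyclic graphs or by randomization. Global results for identical oscillators with designed phase responses are known on cycles (Núñez, Wang and Doyle, 2014), trees (Lyu, 2016) and chains (Gao and Wang, 2019). Campbell, Wang and Jayaprakash (1999) observed logarithmic synchronization times in locally coupled integrate-and-fire networks. In our setting the neurons differ and their resets depend on the state, so a group that has fired together can break up again.

Section 2 explains the idea on an example. Sections 3 and 4 describe the model and its singular limit. Sections 5 and 6 contain the results, and Section 7 concludes. The perturbation and measure arguments are in the Appendix.

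*Notation:* $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, $\mathbf 1=(1,\dots,1)$, and $\operatorname{osc}y=\max_iy_i-\min_iy_i$. Numbers of statements in [LS] refer to the arXiv version.

## 2 A motivating example

Consider a caricature with identical neurons of period $T$. A spike takes no time. It fires each postsynaptic neuron at once, unless that neuron spiked during the last $\rho$ units of time, in which case it has no effect.

On a directed ring, let each neuron spike $T/N$ after its target. If $\rho>T/N$, every spike is ignored and the network never synchronizes. Some dependence on the graph is therefore unavoidable.

This obstruction needs long paths. A neuron that spikes unaided has been silent for time $T$. Its presynaptic neurons have then been silent for time $T-\rho$, since otherwise they would have fired it. Their presynaptic neurons have been silent for time $T-2\rho$, and so on. If $T-D\rho>\rho$, the whole network is ready to follow the spike. This reasoning never compares the phases of two neurons, which is why it survives heterogeneity.

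## 3 Model assumptions

### 3.1 Spiking model for individual neurons

The network of [LS] is
$$
\dot x_i=h_{i,\epsilon}(x_i,v_i):=\frac{x_{i,\infty}(v_i)-x_i}{\tau_{i,\epsilon}(v_i)},\qquad
\epsilon\dot v_i=f_i^{G_i}(x_i,v_i),\qquad G_i=\sum_ja_{ij}S_{ij}(v_j),\tag{1}
$$
where $f_i^m(x,v)=f_i(x,v)+(\overline E_i-v)m$. The weights satisfy $a_{ij}\ge0$ and $a_{ii}=0$; they are written $g_i\alpha_{ij}$ in [LS]. For $U\subseteq\mathcal N$ put
$$m_i(U)=\sum_{j\in U}a_{ij},\qquad M_i=m_i(\mathcal N).$$

**Assumption E1 (Phase portrait).** The functions $f_i,x_{i,\infty}$ are $C^1$ near a compact rectangle $\mathcal D_i$, on which $\partial_xf_i<0$ and $v<\overline E_i$. For each constant input $m\in[0,M_i]$, the rectangle is positively invariant and the nullcline $f_i^m=0$ is an N-shaped graph over $v$. It consists of:

- a lower branch $v=v_i^{\rm lo}(m,x)$, $x\ge\underline x_i(m)$, ending at the left knee $(\underline x_i(m),\underline v_i(m))$;
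- an upper branch $v=v_i^{\rm up}(m,x)$, $x\le\overline x_i(m)$, ending at the right knee $(\overline x_i(m),\overline v_i(m))$;
- a middle branch joining the knees.

Away from the knees, $\partial_vf_i^m$ is negative on the outer branches and positive on the middle one. The function $x_{i,\infty}(v)-x$ is negative on the lower branch and positive on the upper branch, knees included. The part of the nullcline over $I_i=[\underline x_i(0),\overline x_i(M_i)]$ lies in the interior of $\mathcal D_i$.

Since $f_i^m$ increases with $m$ and decreases with $x$, the functions $\underline x_i,\overline x_i,v_i^{\rm lo},v_i^{\rm up}$ are strictly increasing in $m$.

**Assumption E2 (Time scales).** There are $q\in(0,1)$ and levels
$$\max_m\underline v_i(m)<E_i^-<E_i^{\rm th}<\min_m\overline v_i(m)$$
with the following properties. The function $\tau_{i,\epsilon}>0$ is $C^1$. As $\epsilon\to0$, locally in $C^1$, we have $\tau_{i,\epsilon}\to\bar\tau_i>0$ on $v<E_i^{\rm th}$ and $\epsilon^q/\tau_{i,\epsilon}\to\bar\lambda_i>0$ on $v>E_i^{\rm th}$. The total variation of $\epsilon^q/\tau_{i,\epsilon}$ is bounded uniformly in $\epsilon$.

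In particular $|h_{i,\epsilon}|\le C\epsilon^{-q}$. A *spike* of neuron $i$ in (1) is an upward crossing of $E_i^{\rm th}$.

### 3.2 Synaptic coupling

**Assumption S1 (Weak, localized coupling).** We have $\underline x_i(M_i)<\overline x_i(0)$. Each $S_{ij}$ is $C^1$ and nondecreasing, equals $0$ below $E_j^-$, and equals $1$ above $E_j^{\rm th}$.

**Assumption G1 (Connectivity).** The graph $\mathcal G$, with an edge $j\to i$ when $a_{ij}>0$, is strongly connected.

These four assumptions hold throughout. They are those of [LS], with the regularity needed for a perturbation proof added: $C^1$ data, strict signs, locally uniform limits with bounded variation, and a gap between the left knees and $E_i^-$. Step functions, as in the simulation of [LS], must be smoothed.

As in [LS, Appendix B], initial states lie in the operating range
$$\mathcal D^0=\{(x,v):(x_i,v_i)\in\mathcal D_i,\ x_i\in I_i\text{ for all }i\}.$$

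### 3.3 A network-wise reduction

In the time $t/\epsilon$, the limit of (1) freezes $x$ and gives the *layer equation*
$$v_i'=\Phi_i(x,v):=f_i^{G_i}(x_i,v_i).\tag{2}$$
It is cooperative, meaning that $\partial\Phi_i/\partial v_j\ge0$ for $j\ne i$.

A *configuration* is a pair $(U,x)$ with $x_i\le\overline x_i(m_i(U))$ for $i\in U$ and $x_i>\underline x_i(m_i(U))$ for $i\notin U$. It defines an equilibrium $z(U,x)$ of (2), at which neuron $i$ has input $m_i(U)$ and lies on its upper branch if $i\in U$ and on its lower branch otherwise.

The limiting speeds on the branches, in the times $t$ and $t/\epsilon^q$ respectively, are
$$
h_i(x)=\frac{x_{i,\infty}(v)-x}{\bar\tau_i(v)}\Big|_{v=v_i^{\rm lo}(0,x)}<0,\qquad
H_i^m(x)=\bar\lambda_i(v)\,(x_{i,\infty}(v)-x)\Big|_{v=v_i^{\rm up}(m,x)}>0.
$$

## 4 Integrate-and-fire model

We recall the singular model of [LS]; Lemma 2 will justify it. Between events, $\dot x_i=h_i(x_i)$. We use as coordinate the time left until the knee,
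$$\theta_i=\Theta_i(x_i):=\int_{\underline x_i(0)}^{x_i}\frac{dy}{|h_i(y)|}.$$
The *deadline* $\vartheta_i=t+\theta_i$ is constant between spikes of neuron $i$.

### 4.1 Absorption

An *event* occurs when some $\theta_k$ reaches zero. Each such $k$ is a *root* of the event. A set $A$ *triggers* the neurons obtained by starting with $A$ and repeatedly adding to it any $i$ with $x_i<\underline x_i(m_i(A))$. The neurons that spike form the set $\mathcal F$ triggered by the roots.

The event is *synchronous* if $\mathcal F=\mathcal N$. It is *regular* if each root alone triggers $\mathcal F$ and $x_i>\underline x_i(m_i(\mathcal F))$ for all $i\notin\mathcal F$.

### 4.2 Spiking map

The event ends with a *fall*, which takes no slow time. Start with $U=\mathcal F$. Neurons outside $U$ are frozen, and those in $U$ follow $x_i'=H_i^{m_i(U)}(x_i)$. A neuron is removed from $U$ as soon as $x_i\ge\overline x_i(m_i(U))$. One removal can cause others at the same instant. Their order is irrelevant, because removals only move knees to the left. The fall ends when $U$ is empty, in a state denoted by $x^+$ or $\theta^+$.

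A trajectory starts from a configuration $(U,x)$ with $x_i\in I_i$. If $U\neq\emptyset$, it begins with a fall, and the neurons of $U$ count as having spiked at time $0$. Define
$$
T_i^-=\Theta_i(\overline x_i(0)),\qquad T_i^+=\Theta_i(\overline x_i(M_i)),\qquad
\rho_i(A)=T_i^+-\Theta_i\big(\underline x_i(m_i(A))\big)>0.
$$
Put $T^-=\min_iT_i^-$ and $T^+=\max_iT_i^+$. The *recovery time* of an edge $j\to i$ is $\rho_{ij}=\rho_i(\{j\})$, and $\rho$ is its maximum over all edges.

A spiking neuron ends its fall in $[\overline x_i(0),\overline x_i(M_i)]$. By S1, events therefore cannot accumulate. Moreover $\theta_i\le T_i^+$ at all times, and we obtain two properties.

**Property 1 (Reset).** Every neuron spikes in each interval $(t,t+T^+]$. A root $k$ that has spiked before has been silent for at least the time $T_k^-$.

**Property 2 (Recovery).** If neuron $i$ is silent on $(t-\ell,t)\subset(0,\infty)$ and $\ell>\rho_i(A)$, then $x_i(t)<\underline x_i(m_i(A))$. Hence $i$ spikes at time $t$ if all neurons of $A$ do.

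To estimate the sensitivity of the spiking map, define
$$
c_1=\max_{x\in[\underline x_i(0),\underline x_i(M_i)]}\frac{|h_i(x)|}{H_i^m(x)},\qquad
c_2=\max_{x\in[\overline x_i(0),\overline x_i(m)]}\frac{H_i^m(x)}{|h_i(x)|},\qquad
r=\max_{x\in I_i}\frac{H_i^m(x)}{H_i^{m'}(x)}.
$$
The maxima also run over $i$ and $m,m'\in[0,M_i]$, wherever the speeds are defined. The product $c_1c_2$ is a compression ratio in the sense of Somers and Kopell. Let
$$V=\sup\sum_{l=1}^p\left|\log\frac{H_i^{m_{l-1}}(y_l)}{H_i^{m_l}(y_l)}\right|,$$
where the supremum is over $i$, $p$, inputs $M_i\ge m_0\ge\dots\ge m_p\ge0$, and points $\underline x_i(0)\le y_1\le\dots\le y_p\le\overline x_i(m_p)$. Finally, set
$$\gamma=\min\Big\{r^{N-2},\ \frac{e^V}{2-e^V}\Big\},\qquad \bar\kappa=2\gamma c_1c_2,\tag{3}$$
omitting the second entry of the minimum if $e^V\ge2$.

**Remark 1.** The number $V$ depends only on the neurons and their total inputs. Let $L$ bound $|\partial_v\log[\bar\lambda_i(v)(x_{i,\infty}(v)-x)]|$ on the upper branches. The $l$-th term of the sum is at most $L$ times the length of $[v_i^{\rm up}(m_l,y_l),v_i^{\rm up}(m_{l-1},y_l)]$. These intervals do not overlap, so $V$ is finite. Outside any fixed neighborhood of $\overline v_i(0)$, their total length is $O(M_i)$. Hence, for given neuron types, $V\to0$ as the total inputs tend to zero.

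The *pattern* of a fall lists, for each removal instant, the removed set and an *initiator*, which is a neuron that has just reached its knee. There are finitely many patterns.

**Lemma 1 (Stable spiking).** *For a fixed firing set $\mathcal F$, the spiking map is continuous. If a root $k$ and a pattern are also fixed, then $(\theta_i^+)_{i\in\mathcal F}$ is the restriction of a globally defined $C^1$ function of $(\vartheta_i)_{i\in\mathcal F}$. At every state realizing these choices,*
$$|\delta\theta_i^+|\le\tfrac12\bar\kappa\operatorname{osc}(\delta\vartheta_j)_{j\in\mathcal F},\qquad i\in\mathcal F.\tag{4}$$

**Proof.** Continuity follows by induction over the removal instants. Neurons that remain in $U$ satisfy strict inequalities, so they also remain along a nearby trajectory. The others are removed within a short time along that trajectory, because their speeds are bounded below and their knees only move left.

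Extend $|h_i|$ and $H_i^m$ to $\mathbb R$ by constants. The primitives of their reciprocals are then $C^1$ diffeomorphisms of $\mathbb R$. For a fixed pattern, the spiking map is composed of these maps, their inverses and affine maps, so it is $C^1$.

At the event, $\theta_i=\vartheta_i-\vartheta_k$. Define the initial *delay* of neuron $i\in\mathcal F$ by
$$u_i=-\frac{\delta x_i}{H_i}=-\frac{|h_i|}{H_i}(\delta\vartheta_i-\delta\vartheta_k),$$
where $H_i$ is its current speed. The factors $|h_i|/H_i$ lie in $(0,c_1]$ and $u_k=0$. So $2B:=\operatorname{osc}u$ is at most $c_1\operatorname{osc}\delta\vartheta$.

Delays are constant between removal instants. An instant with initiator $j$ is delayed by $u_j$, and the position of neuron $i$ at that instant varies by $H_i(u_j-u_i)$. If $i$ is removed, this gives
$$|\delta\theta_i^+|\le c_2|u_j-u_i|.\tag{5}$$
If $i$ remains, its delay becomes
$$u_i^{\rm new}=u_j+\mu(u_i-u_j),\qquad\mu=H_i^{\rm old}/H_i^{\rm new}.\tag{6}$$

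By (6), each instant multiplies the oscillation of the remaining delays by at most $r$. An instant that removes two or more neurons is preceded by at most $N-2$ others. Thus $|u_j-u_i|\le2Br^{N-2}$ in (5).

For the second bound, note that (6) commutes with a common shift of the delays. We may therefore assume $|u_i|\le B$ initially. Let $W$ be the largest modulus of any delay during the fall. Then
$$|u_i^{\rm new}|+W\le\mu|u_i|+(1+|1-\mu|)W\le e^{|\log\mu|}(|u_i|+W).$$
Along the fall of one neuron, the numbers $|\log\mu|$ sum to at most $V$. Hence $2W\le e^V(B+W)$. If $e^V<2$, then $|u_j-u_i|\le2W\le2Be^V/(2-e^V)$. Together with (5), the two bounds give (4). ∎

## 5 Main result: integrate-and-fire model

### 5.1 Synchronization within two cycles

Give each edge $j\to i$ the length $\rho_{ij}$, and let $d(i,k)$ be the length of a shortest path from $i$ to $k$.

**Assumption R1 (Recovery).** For each $k$, the neurons can be ordered, starting with $k$, so that every $i\ne k$ satisfies
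$$d(i,k)+\rho_i(A_i)<T_k^-,\tag{7}$$
where $A_i$ is the set of neurons that precede $i$.

If $\mathcal G$ has diameter $D$, a breadth-first ordering shows that R1 follows from
$$(D+1)\rho<T^-.\tag{8}$$
It is enough to check (8) on any strongly connected spanning subgraph, so very weak synapses can be left out.

**Theorem 1 (General graphs).** *Under Assumption R1, every root that has spiked before triggers $\mathcal N$. Every trajectory has a synchronous event by time $2T^+$, and all later events are synchronous.*

**Proof.** Let $k$ be such a root at time $t$, and put $t_0=t-T_k^-\ge0$. We claim that each neuron $i$ is silent on $(t_0+d(i,k),t)$.

For $i=k$ this is Property 1. Suppose that it holds for $i$, and let $j\to i$ be an edge with $d(j,k)=\rho_{ij}+d(i,k)$. If $j$ spiked at a time $s\in(t_0+d(j,k),t)$, then $i$ would have been silent for longer than $\rho_{ij}$. By Property 2 it would spike at $s$, a contradiction. Induction along shortest paths proves the claim.

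At time $t$, each $i\neq k$ has thus been silent for the time $T_k^--d(i,k)>\rho_i(A_i)$. Property 2, applied in the order given by R1, shows that $k$ triggers $\mathcal N$.

All neurons have spiked by time $T^+$, and another event occurs in $(T^+,2T^+]$. That event is synchronous. After any synchronous event, every root has spiked before. ∎

**Proposition 1 (Optimality).** *For every $D\ge1$ and $c<D+1$, there is a network of diameter $D$ with $c\rho<T^-$ and $\bar\kappa<1$ that has the following property. From an open set of initial states, all events are regular and involve a single neuron.*

**Proof.** Take $N=D+1$ identical neurons on the directed ring $i+1\to i$, with weight $M$, and put $w=\Theta(\underline x(M))$. Multiplying $\tau_\epsilon$ by a positive smooth function that equals $1$ above $E^-$ preserves the standing assumptions and rescales $h$ along the lower branch.

Use this freedom first to arrange $c<T^-/(T^--w)<N$. Then speed up the flow on a very small neighborhood of $[\overline x(0),\overline x(M)]$. This preserves both inequalities and $c_1$, and it makes $T^+-T^-$ and $c_2$ as small as we wish. Since $\rho=T^+-w$, we obtain $c\rho<T^-$ and $\bar\kappa<1$.

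Start near $\theta_i=iT^-/N$. When a neuron spikes, its only target has $\theta$ close to $T^--T^-/N>w$ and is unaffected. The spiking neuron receives no input and is reset to $T^-$. The motion is therefore periodic, with one neuron per event. ∎

### 5.2 Chains and rings

The graph is a *bidirectional chain or ring* if its edges are those of a path or a cycle, each taken in both directions. The weights need not be symmetric.

**Theorem 2 (Chains and rings).** *Let $\mathcal G$ be a bidirectional chain or ring with $2\rho<T^-$, and put $n=\lceil T^-/\rho\rceil-1\ge2$. Every trajectory has a synchronous event by the time*
$$T_{\rm ring}=T^-+(1+\lfloor\log_nN\rfloor)\,T^+,$$
*and all later events are synchronous.*

**Proof.** Let $L_i(t)$ be the last spike time of $i$ in $[0,t]$, or $0$ if there is none. If a neuron spikes at time $s$ and its neighbor $i$ does not, Property 2 gives $L_i(s)\ge s-\rho$. Hence neighbors always satisfy
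$$|L_i-L_j|\le\rho.\tag{9}$$
Call a pair of neighbors a *cut* if $L_i\ne L_j$, and let $K(t)\le N$ be the number of cuts.

Consider an event at a time $s\ge T^-$. Its firing set is a union of maximal arcs, and we choose a root in each arc. An *exit* is an edge joining an arc to a neuron $b$ that does not spike. To this exit, assign the path that runs from the root $k$ of the arc through the exit to $b$. These paths have no edge in common.

Just before the event, $L_k\le s-T^-$ and $L_b\ge s-\rho$. By (9), the path contains at least $\lceil(T^--\rho)/\rho\rceil=n$ cuts. After the event it contains exactly one. No cut is created off these paths. Each exit therefore lowers $K$ by at least $n-1$.

Let $t\ge T^-$, and let $e$ be the total number of exits of the events in $(t,t+T^+]$. Then
$$K(t+T^+)\le K(t)-(n-1)e.$$
Every neuron spikes in this interval. So each cut present at its end was an exit of the last event in which one of its two neurons spiked. This gives $K(t+T^+)\le e$, and hence
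$$K(t+T^+)\le K(t)/n.$$
It follows that $K(T_{\rm ring})=0$, so a synchronous event has occurred.

After a synchronous event, all neurons are silent for at least the time $T^->\rho$. By Property 2, the next event is synchronous too. ∎

The case $D=1$ of Proposition 1 is a chain, so the constant $2$ cannot be lowered.

### 5.3 Contraction of synchronous spiking

After a synchronous event, $\theta$ lies in the box $Q=\prod_i[T_i^-,T_i^+]$. Under the hypotheses of Theorem 1 or 2, every $\theta\in Q$ leads to a regular synchronous event. Indeed, each root $k$ satisfies $\theta_i-\theta_k\le T_i^+-T_k^-$, so it triggers $\mathcal N$ by (7) or by $\rho<T^-$.

The triggering inequalities are strict, so the same holds on a compact neighborhood $Q'$ of $Q$. We obtain a continuous return map $\mathcal R:Q'\to Q$, $\theta\mapsto\theta^+$. Let $\kappa$ be its Lipschitz constant on $Q$ for the seminorm $\operatorname{osc}$, which is the metric used in [LS].

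**Theorem 3 (Contraction).** *Under the hypotheses of Theorem 1 or 2, we have $\kappa\le\bar\kappa$. If $\kappa<1$, then $\mathcal R$ has a unique fixed point $\theta^*$, and*
$$\operatorname{osc}(\mathcal R^l\theta-\theta^*)\le\kappa^l\operatorname{osc}(\theta-\theta^*),\qquad\theta\in Q.$$

**Proof.** Parametrize the segment from $\theta$ to $\theta'$ in $Q$ by $[0,1]$. Along it, $\mathcal R_i$ is continuous and agrees at each point with one of the finitely many $C^1$ functions of Lemma 1.

Any sequence approaching a point of the segment has a subsequence on which one such function applies. By continuity, that function has the correct value at the limit point and satisfies (4) there. All Dini derivatives of $\mathcal R_i$ along the segment are thus bounded in modulus by $\frac12\bar\kappa\operatorname{osc}(\theta-\theta')$. Consequently
$$\|\mathcal R\theta-\mathcal R\theta'\|_\infty\le\tfrac12\bar\kappa\operatorname{osc}(\theta-\theta'),$$
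and $\kappa\le\bar\kappa$.

The value $\mathcal R\theta$ depends only on the class of $\theta$ modulo $\mathbb R\mathbf 1$. The remaining claims follow from the contraction principle on the image of $Q$ in $\mathbb R^N/\mathbb R\mathbf 1$. ∎

## 6 Main result: biophysical model

### 6.1 Discussion

1. The hypotheses of [LS, Theorem 4] imply (8). They include $(N-1)D_{\mathcal P^{\rm sp}}<d_{\mathcal P^{\rm syn}}$, where $D_{\mathcal P^{\rm sp}}=2\rho$ and $d_{\mathcal P^{\rm syn}}<T^-$. Thus $2(N-1)\rho<T^-$, while $D+1\le N\le2(N-1)$.

2. The gain can be large. The graph simulated in [LS] has $N=100$ and $D=3$. Their theorem needs at least $198\rho<T^-$ there, whereas (8) needs $4\rho<T^-$. On complete graphs of any size, (8) reads $2\rho<T^-$.

3. The monotonicity assumption of [LS] is $r^{N+1}c_{\mathcal S\to\mathcal F}c_{\mathcal F\to\mathcal S}<1$, and its role is to give $\kappa<1$. Their two constants are versions of $c_1,c_2$ measured against a single upper speed, so $c_1c_2\le r^2c_{\mathcal S\to\mathcal F}c_{\mathcal F\to\mathcal S}$. When $e^V<2$, Theorem 3 replaces $r^{N+1}$ by $2r^2e^V/(2-e^V)$, which does not involve $N$.

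4. The factor $2$ in (3) is absent from [LS, Property 5′], but the one-step estimate needs it. Let the upper speeds be independent of $m$, and let the pairs $\{1,2\}$ and $\{3,4\}$ fall separately, with initiators $1$ and $3$. Then the vector $(\delta x_i/H_i)=(0,1,1,0)$ is mapped to $(0,1,0,-1)$. We state the theorem below in terms of the true constant $\kappa$, so that any valid bound on it can be used.

### 6.2 Main theorem

A *volley* of (1) is a group of spikes that contains exactly one spike of each neuron.

The fixed point $\theta^*$ has *no ties* if two conditions hold. First, its event has a single root. Second, at each removal instant, with current set $U$, only one neuron $i\in U$ has $x_i\in\{\overline x_i(m_i(U')):U'\subseteq U\}$.

**Theorem 4 (Rapid and robust synchronization).** *Let Assumptions E1, E2, S1 and G1 hold, together with one of the following.*

- **(A)** *Assumption R1 holds; for instance, $(D+1)\rho<T^-$. Put $\mathcal X=\mathcal D^0$ and $T_{\rm syn}=2T^+$.*
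- **(B)** *The graph is a bidirectional chain or ring, $2\rho<T^-$, and $\bar\kappa\le\frac13\,2^{-T^+/T^-}$. Let $\mathcal X$ be the set of resting states, those in $\mathcal D^0$ with $v_i\le\underline v_i(0)$ for all $i$, and put $T_{\rm syn}=T_{\rm ring}$.*

*Then there are a constant $C$ and a set $\Omega$ of full measure in $\mathcal X$ with the following property. For every compact $\mathcal K\subset\Omega$ and every $\eta>0$, there is $\epsilon^*>0$ such that for $\epsilon<\epsilon^*$ all solutions of (1) starting in $\mathcal K$ satisfy:*

1. *From a time at most $T_{\rm syn}+\eta$ on, the spikes form an infinite sequence of volleys, each of duration at most $C\epsilon$.*
2. *If $\kappa<1$, then on return to rest after volley $l=0,1,\dots$ we have $\operatorname{osc}(\theta-\theta^*)\le C\kappa^l+\eta$.*
3. *If $\kappa<1$ and $\theta^*$ has no ties, these solutions converge to one exponentially stable limit cycle. Its nontrivial Floquet multipliers have modulus at most $\kappa+\eta$.*

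The constants $C$ and $\epsilon^*$ may depend on the network, including its size. The set $\mathcal K$ can be chosen to omit an arbitrarily small part of the measure of $\mathcal X$, so the conclusions are almost semi-global.

**Proof.** Let $\Omega$ be the set of initial states from which (2) converges to a point $z(U,x)$ whose singular trajectory has only regular events. In case (A), it has full measure by Lemmas 4 and 5. In case (B), the layer solution has zero inputs and converges to $z(\emptyset,x)$ whenever all $x_i>\underline x_i(0)$, so Lemma 5 suffices.

Let $\mathcal B$ be the compact set of states with $\theta\in Q'$ and with each $v_i$ within a small fixed distance of $v_i^{\rm lo}(0,x_i)$. From $\mathcal B$, the layer solution converges to $z(\emptyset,x)$ without a spike.

Take $\epsilon\to0$ and any convergent sequence of initial states in $\mathcal K$. By continuous dependence in the time $t/\epsilon$, the solutions approach $z(U,x)$ at times tending to zero. By Lemma 2 and Theorem 1 or 2, they perform a volley and enter $\mathcal B$ by the time $T_{\rm syn}+o(1)$, with $\theta$ within $o(1)$ of $Q$. Compactness makes this uniform on $\mathcal K$.

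The same argument applies to $\mathcal B$. Uniformly on $\mathcal B$, a solution performs exactly one volley, of duration $O(\epsilon)$, and returns within $o(1)$ of the resting state with coordinates $\mathcal R\theta\in Q$. It is then in $\mathcal B$ again. This proves item 1.

Let $\hat\theta^l$ be a point of $Q$ nearest to the value of $\theta$ at the $l$-th return. Since $\mathcal R$ is uniformly continuous,
$$\operatorname{osc}(\hat\theta^{l+1}-\theta^*)\le\kappa\operatorname{osc}(\hat\theta^l-\theta^*)+o(1),$$
uniformly in $l$. This proves item 2.

For item 3, Lemma 3 provides a fixed ball on a section of the singular cycle, on which the Poincaré map is a contraction. Item 2, applied with a sufficiently small $\eta$, shows that every solution from $\mathcal K$ eventually meets that ball. ∎

Ties occur, for example, between identical neurons. The next result shows that they can destabilize the synchronous cycle however small $\bar\kappa$ is.

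**Proposition 2 (Ties).** *Consider two identical, symmetrically coupled neurons with weight $M$, $2\rho<T^-$ and $x_\infty(E^{\rm th})\ne\overline x(M)$. Let $\tau_\epsilon=\bar\tau+\epsilon^q$, where $\bar\tau$ vanishes for $v\ge E^{\rm th}$ and*
$$\int_{E^-}^{E^{\rm th}}\frac{S'(v)}{\bar\tau(v)}\,dv=\infty.$$
*For all small $\epsilon$, there is an in-phase periodic orbit near the singular cycle, and it is unstable.*

The integral diverges, for instance, if $S'\sim E^{\rm th}-v$ and $\bar\tau\sim(E^{\rm th}-v)^2$. This does not constrain $\bar\tau$ on the lower branch, so it is compatible with arbitrarily strong compression. The proof is in Appendix A.3.

## 7 Conclusion

For fast threshold modulation, the recovery time needed for global synchronization is governed by the diameter of the graph, with optimal constant $D+1$. On bidirectional chains and rings, half a period is enough at every size. For sufficiently weak coupling, the contraction bound does not depend on the size either. We do not know which other bidirectional graphs admit a recovery condition independent of the diameter, and we have not estimated how $\epsilon^*$ depends on $N$.

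## Appendix A. A network-wise singular perturbation analysis

We use two standard facts about cooperative systems (Smith, 1995, Chapter 3). A subsolution that starts below a solution stays below it. A solution whose initial velocity is componentwise nonnegative, or nonpositive, is monotone in time. The planar estimates below follow the classical treatment of relaxation oscillations (Mishchenko and Rozov, 1980).

### A.1 Convergence of trajectories

**Lemma 2.** *Let $\epsilon\to0$, and let solutions $z_\epsilon$ of (1) satisfy $z_\epsilon(0)\to z(U,x)$. They follow the singular trajectory through any finite initial sequence of regular events, in the following sense. For an event at time $t$, each neuron of $\mathcal F$ spikes once, within a common interval of length $O(\epsilon)$ that tends to $t$. There are no other spikes. At suitable later times $t_\epsilon\to t$, we have $z_\epsilon(t_\epsilon)\to z(\emptyset,x^+)$.*

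**Proof.** It suffices to argue along subsequences. The solution passes from one configuration to the next by a slide followed by an avalanche.

*Slide.* If $U=\emptyset$, call all neurons active and put $\Delta=1$. Otherwise call the neurons of $U$ active and put $\Delta=\epsilon^q$. For each active neuron, fix a level $b_i$ just beyond the knee it is approaching:
$$\underline v_i(0)<b_i<E_i^-\qquad\text{or}\qquad E_i^{\rm th}<b_i<\overline v_i(m_i(U)).$$
Choose it so that $x_{i,\infty}(v)-x$ keeps its sign between the knee and this level. The slide ends when an active neuron reaches its level. Until then the inputs equal $m_i(U)$, and the neurons are independent planar systems.

Since $\epsilon/\Delta\to0$, a solution cannot leave through the sides of a thin tube around a compact piece of an outer branch that excludes the knee. So each neuron stays within $o(1)$ of its branch and follows the singular motion until it is at any prescribed distance $\nu$ from the knee. Inactive neurons move by $O(\epsilon^q)$ in $x$.

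From distance $\nu$ on, the sign of $f_i^m$ confines $v_i$ between $b_i$ and the voltage of the branch at distance $2\nu$. There $x_i$ advances with speed at least $c/\Delta$. Once $x_i$ is $\nu$ past the knee, $|f_i^m|$ is bounded below, and $b_i$ is reached in time $O(\epsilon)$.

As $\nu$ is arbitrary, the slide lasts $\Delta(\sigma+o(1))$, where $\sigma\ge0$ is its singular duration. Its endpoint converges along a subsequence to a point $(x,v^0)$, where $x$ now denotes the singular endpoint. Neurons not at a knee lie on their branches. Those at a knee have $v_i^0$ between the knee voltage and $b_i$, and one of them, $k$, has $v_k^0=b_k$.

*Avalanche.* Since $\epsilon|\dot x|=O(\epsilon^{1-q})$, the solution next converges, on bounded intervals of the time $t/\epsilon$, to the solution of (2) from $v^0$.

Suppose that $U=\emptyset$. Then $\Phi(x,v^0)\ge0$, so the layer solution increases to an equilibrium. By regularity, $(\mathcal F,x)$ is a configuration, and $z(\mathcal F,x)$ bounds the solution from above. Whatever its input, neuron $k$ has no equilibrium voltage above $b_k$ other than the upper one. By induction along the triggering order, every other neuron of $\mathcal F$ has a limiting input $m$ with $x_i<\underline x_i(m)$, and so it also ends on its upper branch. The limit is therefore $z(\mathcal F,x)$.

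Suppose that $U\neq\emptyset$. Then $\Phi(x,v^0)\le0$, and the layer solution decreases. Delete from $U$ the neurons with $v_i^0$ strictly below the knee voltage, which include $k$. Then repeatedly delete those lying strictly to the right of their current knee, and call the result $U'$. Each deleted neuron, in turn, has only its lower equilibrium available. The pair $(U',x)$ is a configuration, and $z(U',x)$ bounds the solution from below. So it is the limit.

All these deletions are removals of the singular fall. A neuron left exactly at its knee is removed after further slides with $\sigma=0$. Each such step shrinks $U$, so the fall is completed in at most $N$ steps.

In both cases, $|v_i'|$ satisfies $(|v_i'|)'\ge-C|v_i'|$ along the layer solution, by monotonicity and cooperativity. Once nonzero, it stays nonzero. Each crossing of $E_i^{\rm th}$ is therefore unique and transversal, and the same holds for small $\epsilon$.

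End the avalanche after a time $\epsilon s_\epsilon$, where $s_\epsilon\to\infty$ so slowly that the convergence to the layer solution is uniform and $s_\epsilon\le\sqrt{|\log\epsilon|}$. The state then converges to the new configuration, and the argument repeats. ∎

### A.2 Convergence of the linearization

**Lemma 3.** *Let $\kappa<\kappa'<1$, and suppose that $\theta^*$ has no ties. Let $z^\circ$ be an interior point of the slow part of its cycle, and let $\Sigma$ be a small piece of $\{x_1=x_1^\circ\}$ around $z^\circ$. There are a norm and a closed ball about $z^\circ$ in $\Sigma$ that, for all small $\epsilon$, the Poincaré map $P_\epsilon$ sends into itself with $\|DP_\epsilon\|\le\kappa'$.*

**Proof.** Take $\epsilon\to0$ and $z_\epsilon\to z^\circ$ in $\Sigma$. We compute the limit of $DP_\epsilon(z_\epsilon)$ by following a bounded initial variation through the steps of Lemma 2. The vector field solves the variational equation, so we may subtract multiples of it at any time. Because there are no ties, each slide has $\sigma>0$, and each slide before an avalanche ends with a single neuron $k$ at a knee.

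We show inductively that $\delta x=O(1)$ and $|\delta v|\le\epsilon^{-o(1)}$ at the start of each slide.

*Slide.* For one neuron, write $h=h_{i,\epsilon}$ and $f=f_i^m$. Here $|h|$ is of order $1$ on a lower branch and of order $\epsilon^{-q}$ on an upper branch. In both cases $|h_x|+|h_v|\le C|h|$. Write the variation as
$$\delta x=\zeta h,\qquad\delta v=\zeta\dot v+w.$$
Direct differentiation gives
$$\dot\zeta=\frac{h_v}{h}\,w,\qquad\frac{d}{dt}(hw)=\Big(h_x+\frac{f_v}{\epsilon}\Big)hw.$$

The integral of $|h_x|$ over the slide is bounded. On the first half of the slide, $f_v\le-c$. On the second half, $f_v\le0$ except during a final interval of length $o(\Delta)$, where $f_v$ is bounded. Hence $\int_0^tf_v\le-c't$ throughout, and
$$|w(t)|\le Ce^{-c't/\epsilon}|w(0)|,\qquad|\zeta(t)-\zeta(0)|\le C\epsilon|w(0)|.\tag{10}$$

At the start, $\epsilon\dot v\to0$, so $\epsilon|w(0)|\le\epsilon^{1-o(1)}+o(1)|\zeta(0)|$. Thus $\zeta$ changes by $o(1/|h|)$, and $w$ ends smaller than any power of $\epsilon$.

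At the end of the slide, subtract $\zeta_k$ times the vector field. For an active neuron this leaves
$$\delta x_i^{\rm end}=\dot x_i^{\rm end}\left(\frac{\delta x_i^{\rm start}}{\dot x_i^{\rm start}}-\frac{\delta x_k^{\rm start}}{\dot x_k^{\rm start}}\right)+o(1).$$
For an inactive neuron, $\delta x_i$ changes by $o(1)$, since then $\zeta_k=O(\epsilon^q)$. These formulas converge to the derivative of the singular step.

We also have $\delta v_k=o(1)$. For $i\ne k$, the equation $\epsilon\ddot v=f_xh+f_v\dot v$ with $f_v\le-c$ gives $\dot v/h\to-f_x/f_v$ at the end of the slide. So $\delta v_i$ equals the slope of the branch times $\delta x_i$, up to $o(1)$. In particular the whole variation is bounded.

*Avalanche.* Away from $E_i^{\rm th}$, we have $|h_v|\le C\epsilon^{-q}$, and the same bound holds for $h_x$ everywhere. A neighborhood of $E_i^{\rm th}$ is crossed at most once, with $|\dot v_i|\ge c/\epsilon$. The variation bound in E2 therefore gives
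$$\int(|h_x|+|h_v|)\,dt\le C\epsilon^{1-q}(1+s_\epsilon).$$
By Gronwall's inequality, the variation stays below $Ce^{Cs_\epsilon}=\epsilon^{-o(1)}$. Hence $\delta x$ changes by $o(1)$, which completes the induction.

On the last slide, subtract $\zeta_1$ times the vector field to return to $\Sigma$. We conclude that $DP_\epsilon(z_\epsilon)$ converges to a fixed matrix $A$. This matrix annihilates the $\delta v$ directions. Its action on $\delta x$ is the Jacobian of the singular return map, which is conjugate to $D\mathcal R(\theta^*)$ on $\mathbb R^N/\mathbb R\mathbf 1$.

Without ties, $\mathcal R$ is $C^1$ near $\theta^*$. Since $\theta^*$ is a limit of interior points of $Q$, the spectral radius of $A$ is at most $\kappa$. Choose a norm with $\|A\|<\kappa'$. The sequence $z_\epsilon$ was arbitrary, so $P_\epsilon$ is defined and satisfies $\|DP_\epsilon\|\le\kappa'$ on a fixed ball for all small $\epsilon$. This ball is mapped into itself because $P_\epsilon(z^\circ)\to z^\circ$. ∎

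### A.3 Proof of Proposition 2

On the invariant diagonal, (1) is the planar system $\dot x=h$, $\epsilon\dot v=\phi$, where $h=h_\epsilon$ and $\phi(x,v)=f^{MS(v)}(x,v)$. By Lemma 2, its return map sends a short segment across the lower branch into itself. This gives the periodic orbit.

With $g=(\overline E-v)MS'(v)\ge0$, the variation transverse to the diagonal satisfies
$$\dot{\delta x}=h_x\delta x+h_v\delta v,\qquad\epsilon\dot{\delta v}=\phi_x\delta x+(\phi_v-2g)\delta v.$$
Near the outer branches $g=0$, so (10) applies there. Put $J=\int S'/\tau_\epsilon\,dv$. Monotone convergence gives $J\to\infty$, and dominated convergence gives $\epsilon^qJ\to0$.

Consider a jump, from the level just beyond a knee to a fixed level close to the landing point. It lasts $O(\epsilon)$, and $|\phi|$ is bounded below along it. Writing $\delta v=u\dot v$ and $\delta x=uh+\omega$, we find
$$\dot u=\frac{\phi_x}{\phi}\,\omega-\frac{2g}{\epsilon}u,\qquad
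\dot\omega=\Big(h_x-\frac{h\phi_x}{\phi}\Big)\omega+\frac{2hg}{\epsilon}u.$$
Over the jump, the integrals of $g/\epsilon$, of $|h|g/\epsilon$ and of the coefficient in parentheses are $O(1)$, $O(J)$ and $o(1)$, respectively.

Normalize a variation that enters with $|w|\le\epsilon|\zeta|$ by $\zeta=1$. Then $u$ stays between two positive constants, and at the end of the jump
$$\omega=\int\frac{2hgu}{\epsilon}\,dt+o(J)=O(J).$$
In the downward jump, $x\to\overline x(M)$. So $x_\infty(v)-x$ has a fixed sign and is bounded away from zero near $E^{\rm th}$, while the rest of the integral is $O(1)$. Hence $|\omega|\ge cJ$ after that jump.

The next slide starts with $\zeta=u+\omega/h$ and $\epsilon w=-\phi\,\omega/h$. If the final level is close enough to the landing point, (10) shows that $\zeta$ changes by at most $\frac12|\omega/h|$. On the upper branch, $\omega/h=O(\epsilon^qJ)=o(1)$. On the lower branch, $|\omega/h|\ge cJ$.

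One cycle therefore preserves the cone $|w|\le\epsilon|\zeta|$ and multiplies $|\zeta|$ by at least $cJ\to\infty$. The orbit has a Floquet multiplier outside the unit disc. ∎

## Appendix B. The exceptional initial states

Hirsch's (1985) generic convergence theorem assumes irreducibility, which fails for (2) because $S_{ij}'$ vanishes on intervals. We use the frozen variable $x$ as a monotone parameter instead.

**Lemma 4.** *For almost every $(x,v)\in\mathcal D^0$, the solution of (2) converges to a point $z(U,x)$ at which no neuron is at a knee.*

**Proof.** Such equilibria are linearly stable and persist when $x$ is perturbed. The set in question is therefore relatively open, and hence measurable. By Fubini's theorem, it suffices to fix the initial voltages and a line $x^s=x-s\mathbf 1$, and to treat almost every $s$.

Let $v^s$ be the corresponding solution. For $s'>s$ we have
$$\Phi(x^{s'},\cdot)\ge\Phi(x^s,\cdot)+c(s'-s)\mathbf 1,$$
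so $v^{s'}\ge v^s$. We claim that, componentwise,
$$\liminf_{t\to\infty}v^{s'}(t)\ge\limsup_{t\to\infty}v^s(t).\tag{11}$$

Let $y$ be a limit point of $v^s$ and let $\nu>0$. Choose times $t_1$ and $t_1+p$, with $p\ge1$, at which $v^s$ is within $\nu$ of $y$. Extend
$$\tilde v(t)=v^s(t_1+t)+\frac tp\big(v^s(t_1)-v^s(t_1+p)\big),\qquad0\le t\le p,$$
periodically. It solves the equation with parameter $s$ up to an error $O(\nu)$. For small $\nu$ and $|\lambda-1|\le\nu$, the function $\tilde v(\lambda t)$ is thus a subsolution for the parameter $s'$. Hence $v^{s'}(t_1+t)\ge\tilde v(\lambda t)$.

For every large $t$, some such $\lambda$ makes $\lambda t$ a multiple of $p$. This gives $v^{s'}(t_1+t)\ge y-\nu\mathbf 1$ and proves (11).

By (11), the open intervals $(\liminf v_i^s,\limsup v_i^s)$ are disjoint for distinct $s$. So for all but countably many $s$, the solution converges to an equilibrium $e(s)=\liminf v^s$. The function $e$ is nondecreasing, and hence differentiable almost everywhere. Differentiating $\Phi(x^s,e(s))=0$ gives, for almost every $s$,
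$$\frac{\partial\Phi_i}{\partial v_i}\,e_i'=\partial_xf_i-\sum_{j\ne i}\frac{\partial\Phi_i}{\partial v_j}\,e_j'<0.$$
Since $e_i'\ge0$, we get $\partial\Phi_i/\partial v_i<0$. Every neuron is therefore on an outer branch and away from the knee. All synaptic outputs are $0$ or $1$, so the equilibrium has the required form. ∎

**Lemma 5.** *In case (A) of Theorem 4, for each $U$ and almost every $x$ such that $(U,x)$ is a configuration, all events are regular. In case (B), the same holds for $U=\emptyset$.*

**Proof.** Consider the first irregular event, at time $t$. Either a root $k$ fails to trigger another root $j$, or some $j\notin\mathcal F$ has $x_j=\underline x_j(m_j(\mathcal F))$. In the second case, let $k$ be any root. In both cases
$$\Gamma:=\vartheta_j-\vartheta_k$$
takes one of finitely many constant values.

A *history* records a chosen root, the firing set and the pattern of each earlier event, together with the pattern of the initial fall. There are countably many histories. For each of them, Lemma 1 makes $\Gamma$ a $C^1$ function of the initial deadlines. It suffices to show that $d\Gamma\ne0$ at the states concerned, since they then lie in countably many hypersurfaces.

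*Case (A).* By Theorem 1, the root $k$ has not spiked before, because it does not trigger $\mathcal N$. Thus $\vartheta_k$ still has its initial value, and for a fixed history no other deadline depends on that value. Hence $d\Gamma\neq0$.

*Case (B).* We first prove the following claim.

> (∗) Suppose that two neurons spike in the same regular event, and that each is a root at its next spike. Then these next spikes are simultaneous, and each neuron triggers the other.

The firing set of a regular event is connected, so it contains a path joining the two neurons. Consider the first later event in which a vertex of this path spikes. Some vertex of the path is a root of that event. For if an endpoint spikes, it is a root by hypothesis; and otherwise no cascade can enter the path from outside. By Property 1, the whole path has been silent for at least $T^->\rho$. By Property 2, each of its vertices triggers all the others. This proves (∗).

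Now propagate $d\Gamma=d\vartheta_j-d\vartheta_k$ backwards through the history. By (4), an event with chosen root $k'$ acts by
$$d\vartheta_i^+=d\vartheta_{k'}+\sum_{l\in\mathcal F}B_{il}\,d\vartheta_l,\qquad\sum_l|B_{il}|\le\bar\kappa,\qquad i\in\mathcal F.$$
Going backwards, an event at time $s$ collects all terms attached to neurons of $\mathcal F$. It replaces them by one *main* term on $k'$, whose coefficient is the sum of the collected coefficients, and by *side* terms coming from $B$. Give all the new terms the label $s$.

Declare the two starting terms to be main. Label each with the last spike time of its neuron before $t$, or $0$ if there is none, plus $T^-$. By Property 1, a main term collected at time $s$ has label at least $s+T^-$, and a side term has label at most $s+T^+$.

Each event collects at most one main term. For terms attached to roots, this follows from (∗), since each earlier event has only one chosen root and $k$ does not trigger $j$. The only other main term is the starting term on $j$ when $j\notin\mathcal F$. In that case a neighbor of $j$ spikes at time $t$. So the last spike of $j$, if any, occurred at a time $s\ge t-\rho>t-T^-$, and no neuron of that event has been a root since.

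Give a term with coefficient $\xi$ and label $s$ the weight $|\xi|\,2^{-s/T^-}$. Put $\Lambda=2^{T^+/T^-}$ and $\beta=\frac32\Lambda$, so that $\beta\bar\kappa\le\frac12$. Let $\Psi$ be the total weight of the main terms minus $\beta$ times the total weight of the side terms. Initially $\Psi>0$.

Suppose that an event at time $s$ collects a main term of modulus $a\geq0$ and side terms of total modulus $b$. The new main term has modulus at least $a-b$. The new side terms have total modulus at most $\bar\kappa(a+b)$. In units of $2^{-s/T^-}$, the change of $\Psi$ is at least
$$(a-b)-\beta\bar\kappa(a+b)-\frac a2+\frac{\beta b}{\Lambda}=\Big(\frac12-\beta\bar\kappa\Big)(a+b)\ge0.$$

Thus $\Psi>0$ when time $0$ is reached. At that point each neuron carries at most one main term, and all its terms have the same label. On some neuron, the main term therefore exceeds the total modulus of the side terms. The corresponding component of $d\Gamma$ is nonzero. ∎
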